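\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Direct Proof of Cost Independence for\\
Aggregated Stochastic Dynamic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value function of a large Markov decision process can be bounded from above by
partitioning the states and solving a linear program with one variable per partition.
Park, Kalyanam, Darbha, Chandler and Pachter showed that the solution of this program
does not depend on its non-negative cost vector and lies below every feasible solution.
We prove their theorem in a few lines, existence of the solution included. The proof
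checks that the componentwise infimum of all feasible vectors is feasible, by an
inequality that goes back to Knaster and Tarski. It needs no duality, compactness,
fixed point theorem or result from dynamic programming. The same inequality shows that
iterated Bellman inequalities cannot tighten the bound. We also show that, among bases
whose span contains the constants, only state aggregation gives cost independence for
every decision process.
\end{abstract}

\section{Introduction}

A discounted Markov decision process (MDP) can be solved by a linear program (LP) with
one variable per state, an approach that began with \citet{Manne} and
\citet{dEpenoux}. When there are too many states, one confines the value function to
the span of a few basis functions \citep{SS}. The answer then depends, in general, on
the cost vector of the LP \citep{dFVR}, and the choice of that vector is still being
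studied \citep{Li}. The main theorem of \citet[Theorem~1]{Park11} says that no choice is
needed under state aggregation, where the basis functions are the indicators of disjoint
sets that cover the state space. A single vector is optimal for every non-negative cost,
and every feasible vector dominates it. The property is also the subject of
\citet{Park12}, whose text we have not been able to consult.

We know of three ways to reach this theorem.
\begin{enumerate}
\item \emph{Duality.} \citet{Park11} note that the LP is feasible and bounded below, and
invoke strong duality. They merge constraints using optimal multipliers, argue that each
partition receives a positive multiplier, and recognize the exact LP of a smaller MDP.
They then apply the theory of the exact LP.

\item \emph{Contraction.} The constraints read $v\ge Tv$, where $T$ is the Bellman
operator of a quotient MDP whose actions are state-action pairs; such quotients are
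familiar in verification \citep{DJJL}. One checks that $T$ is monotone, proves that it
is a contraction, obtains a fixed point from Banach's theorem, and passes to the limit
in $v\ge T^nv$. This is the classical method of \citet{Blackwell} and \citet{Denardo}.
\citet{LBb} prove a contraction estimate of this kind for $(\min,+)$ bases.

\item \emph{Pairwise minima.} One shows that the feasible set is non-empty and bounded
below, and that it contains the minimum of any two of its members. One then fixes a
positive cost and obtains a minimizer by compactness or LP theory. Finally, if some
feasible vector failed to dominate the minimizer, the minimum of the two would be
cheaper. This argument belongs to the theory of polyhedra with a least element
\citep{CV}; see \citet[Section~5.1]{LBa} for a counterpart with $(\min,+)$ bases.
\end{enumerate}

The third argument is the most elementary and the closest to ours. We keep its two
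preliminary bounds, but take the infimum of all feasible vectors instead of two. This
requires the same single inequality and produces the solution outright. The auxiliary
cost, the existence theorem for a minimizer and the exchange argument all drop out, and
no step is added. The device is the first step in the proof of the Knaster--Tarski
theorem \citep{Knaster,Tarski}, and we claim no credit for it. We do not use that
theorem, since no fixed point is needed. This note contributes the following.
\begin{itemize}
\item A self-contained proof of cost independence and domination, resting only on the
existence of infima in $\mathbb R$. It treats all non-negative costs at once.
\item A proof, by the same inequality, of the theorem of \citet{Park11} on iterated
Bellman inequalities.
\item A converse, which gives a partial answer to their question about other basis
functions.
\end{itemize}

Section~\ref{sec:sdp} fixes the model. Section~\ref{sec:rlp} contains the main theorem
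and its entire proof. Lifted programs are treated in Section~\ref{sec:lift} and other
bases in Section~\ref{sec:bases}, and Section~\ref{sec:con} concludes. The Appendix
proves two supplementary statements, on which neither theorem depends.

\section{Stochastic Dynamic Programming}\label{sec:sdp}

We use the notation of \citet{Park11}. The state space $\mathcal S$ is finite, and each
state $x$ has a finite, non-empty set of actions $\mathcal U_x$. Action $u$ in state $x$
earns the reward $R_u(x)\in\mathbb R$ and leads to the state $f(x,u,Y_l)$ with
probability $p_l$, for $l=0,\dots,m$. Here $p_l\ge0$ and $\sum_l p_l=1$. The discount
factor is $\lambda\in[0,1)$. A stationary policy $\pi$, with reward vector $R_\pi$ and
transition matrix $P_\pi$, has value $V_\pi=\sum_{t\ge0}\lambda^tP_\pi^tR_\pi$. The
optimal value function is $V^*(x)=\max_\pi V_\pi(x)$. Inequalities, minima and maxima of
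vectors are taken componentwise.

\subsection{Linear Programming Approach}

Given a cost vector $c\ge0$, the exact LP minimizes $c^TV$ over the vectors
$V\in\mathbb R^{\mathcal S}$ that satisfy the Bellman inequalities
\begin{equation}\label{eq:bell}
V(x)\ \ge\ R_u(x)+\lambda\sum_{l=0}^m p_l\,V(f(x,u,Y_l)),
\qquad x\in\mathcal S,\ u\in\mathcal U_x.
\end{equation}
We will not need any fact about this LP.

\section{Bounds using Partitioning}

Divide $\mathcal S$ into non-empty disjoint sets $\mathcal S_1,\dots,\mathcal S_M$,
called partitions. Let $\bar f(x,u,Y_l)$ be the index of the partition that contains
$f(x,u,Y_l)$, and let $\bar c(i)=\sum_{x\in\mathcal S_i}c(x)$. For $v\in\mathbb R^M$,
let $\Phi v$ be the function on $\mathcal S$ that equals $v(i)$ on $\mathcal S_i$.

\subsection{Restricted Linear Program}\label{sec:rlp}

Substituting $V=\Phi v$ in the exact LP gives the restricted LP,
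\begin{align}
RLP &:= \min\ \bar c^Tv\quad\text{subject to}\nonumber\\
v(i)&\ \ge\ Q_{x,u}(v):=R_u(x)+\lambda\sum_{l=0}^m p_l\,v(\bar f(x,u,Y_l)),
\qquad 1\le i\le M,\ x\in\mathcal S_i,\ u\in\mathcal U_x.\label{eq:rlp}
\end{align}
Its feasible set $\mathcal F$ does not involve $c$. The following is Theorem~1 of
\citet{Park11}, together with the domination statement of their Lemma~3.

\begin{theorem}\label{th:main}
There is a vector $v^*\in\mathcal F$ such that $v^*\le v$ for all $v\in\mathcal F$. It
is optimal for $RLP$ for every $c\ge0$. A feasible $v$ is optimal if and only if
$v(i)=v^*(i)$ whenever $\bar c(i)>0$. In particular, $v^*$ is the only optimal solution
when every partition has positive weight.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Define $v^*(i)=\inf_{v\in\mathcal F}v(i)$, and let $\rho=\max_{x,u}|R_u(x)|$.
\begin{enumerate}
\item \emph{$v^*$ is finite.} The constant vector with entries $K=\rho/(1-\lambda)$ is
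feasible, because $K=\rho+\lambda K$. If $a=v(i)$ is the smallest entry of a feasible
$v$, then any constraint of partition $i$ gives $a\ge-\rho+\lambda a$, so $a\ge-K$.

\item \emph{$v^*$ is feasible.} Fix $i$, $x\in\mathcal S_i$ and $u\in\mathcal U_x$. For
every $v\in\mathcal F$ we have $v\ge v^*$, and so, since $\lambda p_l\ge0$,
\begin{equation}\label{eq:key}
v(i)\ \ge\ Q_{x,u}(v)\ \ge\ Q_{x,u}(v^*).
\end{equation}
Taking the infimum over $v\in\mathcal F$ gives $v^*(i)\ge Q_{x,u}(v^*)$.
\end{enumerate}
The claims about optimality follow because, for $v\in\mathcal F$, the difference
$\bar c^Tv-\bar c^Tv^*$ is the sum of the non-negative terms
$\bar c(i)\,(v(i)-v^*(i))$.
\end{proof}

\begin{remark}
\citet{Park11} speak of \emph{the} optimal solution for a non-negative cost. Uniqueness
can fail when a partition has weight zero. For example, if $f(x,u,Y_l)=x$ always, the
constraints decouple and the entry of that partition can be raised at no cost.
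Theorem~\ref{th:main} covers such costs by describing all optimal solutions.
\end{remark}

\begin{remark}
The proof uses only two properties of a right-hand side $Q$: it is non-decreasing, and
$|Q(a\mathbf 1)-\lambda a|\le\rho$ for each constant vector $a\mathbf 1$. Linearity and
continuity play no part. For instance, when the states of each partition share their
actions, the disjunctive program of \citet[Section~3.3]{Park11} has the constraints
$w(i)\ge\min_{x\in\mathcal S_i}Q_{x,u}(w)$ for all $i$ and $u$. These have both
properties, so that program also has a least feasible vector, which is optimal for every
non-negative cost.
\end{remark}

\citet{Park11} also show that $\Phi v^*$ bounds $V^*$, and their proof exhibits a
reduced order MDP with value $v^*$. Both facts can be recovered after the theorem,
without duality. The short proofs are in the Appendix.

\begin{corollary}\label{cor}
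\textup{(a)} $V^*\le\Phi v^*\le\Phi v$ for every $v\in\mathcal F$. Thus $\Phi v^*$ is
the least of the upper bounds that $RLP$ provides.

\textup{(b)} There are states $x_i\in\mathcal S_i$ and actions
$u_i\in\mathcal U_{x_i}$, independent of $c$, with $v^*(i)=Q_{x_i,u_i}(v^*)$ for all
$i$. Every $v$ that satisfies the $M$ constraints $v(i)\ge Q_{x_i,u_i}(v)$ dominates
$v^*$.
\end{corollary}

The $M$ constraints in (b) are the Bellman inequalities of a one-action MDP on the
partitions. Giving them multiplier $1$, and all other constraints multiplier $0$, yields
a surrogate LP as in Lemma~3 of \citet{Park11}, valid for all $c\ge0$ simultaneously.

\subsection{Lifted Restricted Linear Programs}\label{sec:lift}

The iterated Bellman inequalities of \citet{WOB} involve $L\ge1$ vectors
$v_1,\dots,v_L\in\mathbb R^M$. With $v_{L+1}=v_1$, their restricted form is
\begin{equation}\label{eq:ib}
v_{j+1}(i)\ \ge\ Q_{x,u}(v_j),
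\qquad 1\le j\le L,\ 1\le i\le M,\ x\in\mathcal S_i,\ u\in\mathcal U_x.
\end{equation}
The tuple $(v^*,\dots,v^*)$ satisfies \eqref{eq:ib}. By the next result, which is
Theorem~2 of \citet{Park11}, no other tuple gives a better bound.

\begin{theorem}\label{th:ib}
If $v_1,\dots,v_L$ satisfy \eqref{eq:ib}, then $v_j\ge v^*$ for every $j$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:ib}]
Let $w=\min_j v_j$. As in \eqref{eq:key}, $v_{j+1}(i)\ge Q_{x,u}(v_j)\ge Q_{x,u}(w)$.
Minimizing over $j$ gives $w\in\mathcal F$. Hence $v_j\ge w\ge v^*$.
\end{proof}

\subsection{Other Basis Functions}\label{sec:bases}

\citet{Park11} close by asking which bases give cost independence. Our proof works
because an infimum of functions that are constant on each partition is again such a
function. Closure under minima turns out to be necessary if independence is to hold for
every MDP. This leads to the following characterization, proved in the Appendix.

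\begin{proposition}\label{prop}
Fix $\lambda\in[0,1)$ and a linear subspace $W\subseteq\mathbb R^{\mathcal S}$ that
contains the constants. The following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] For every MDP on $\mathcal S$ with discount factor $\lambda$, a
single vector minimizes $c^TV$ subject to $V\in W$ and \eqref{eq:bell} for all $c\ge0$.
\item[\textup{(b)}] For some partitioning of $\mathcal S$, the space $W$ consists of the
functions that are constant on each partition.
\end{enumerate}
\end{proposition}

\section{Conclusions}\label{sec:con}

Cost independence under state aggregation comes from the monotonicity of the right-hand
sides in \eqref{eq:rlp}, which makes the infimum of the feasible vectors feasible.
Discounting serves only to keep that infimum finite. The same inequality handles the
lifted program, and the reduced order MDP of the original proof follows as a
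consequence. Proposition~\ref{prop} does not address bases whose span omits the
constants, or bases tailored to one particular MDP.

\appendix
\section*{Appendix}

\section{Proof of the corollary in Section~\ref{sec:rlp}}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) The second inequality is Theorem~\ref{th:main}. The first is the standard
verification argument. The vector $V=\Phi v^*$ satisfies \eqref{eq:bell}, so
$V\ge R_\pi+\lambda P_\pi V$ for every $\pi$. By induction on $n$,
\[
V\ \ge\ \sum_{t=0}^{n-1}\lambda^tP_\pi^tR_\pi+\lambda^nP_\pi^nV.
\]
The last term tends to $0$, because $P_\pi$ is stochastic and $\lambda<1$. Hence
$V\ge V_\pi$ for every $\pi$, and $V\ge V^*$.

(b) Suppose that all constraints of partition $i$ were strict at $v^*$. They are finite
in number, so they would still hold after a small decrease of $v^*(i)$. The other
constraints would also hold, since no right-hand side increases. This contradicts the
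definition of $v^*$. So each partition has a tight constraint, and we let $(x_i,u_i)$ be
its state and action. If $v(i)\ge Q_{x_i,u_i}(v)$ for all $i$, then $d=v-v^*$ satisfies
\[
d(i)\ \ge\ \lambda\sum_{l=0}^m p_l\,d(\bar f(x_i,u_i,Y_l)),\qquad 1\le i\le M.
\]
The smallest entry $a$ of $d$ therefore satisfies $a\ge\lambda a$, so $a\ge0$.
\end{proof}

\section{Proof of the proposition in Section~\ref{sec:bases}}

\begin{proof}[Proof of Proposition~\ref{prop}]
Theorem~\ref{th:main} shows that (b) implies (a). Assume (a), take $V_1,V_2\in W$, and
put $g=\min(V_1,V_2)$. Consider the one-action MDP in which every state $x$ stays fixed
and earns $(1-\lambda)g(x)$. Its Bellman inequalities say $V\ge g$, so $V_1$ and $V_2$
are feasible. Taking $c$ to be each unit vector in turn shows that the common minimizer
lies below both. It also lies above $g$, so it equals $g$, and $g\in W$. Thus $W$ is
closed under minima and, since $W=-W$, under maxima.

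The rest is the finite case of the lattice argument of \citet{Stone}. Call two states
equivalent if every member of $W$ takes the same value at both, and fix a state $x$. For
each $y$ not equivalent to $x$, some member of $W$ separates $x$ from $y$. Adding a
constant and rescaling gives $G_y\in W$ with $G_y(x)=1$ and $G_y(y)=0$. Let $G$ be the
minimum of the constant $1$ and all the $G_y$. Then $G=1$ on the class of $x$, and
$G\le0$ elsewhere. So $\max(G,0)\in W$ is the indicator of that class. Hence $W$
contains every function that is constant on each class. By the definition of the
classes, it contains no other function.
\end{proof}

\end{document}
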